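# Asymptotic completeness of saturated designs under Kiefer $\Phi_k$-criteria for first order generalized linear models with bounded predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first order generalized linear models on $\{0,1\}^\nu$ or $[0,1]^\nu$, with or without intercept. The linear predictor is assumed to stay in a fixed compact interval on which the intensity is positive and continuous. We prove that, as $\nu\to\infty$, every nonsingular design can be replaced by a saturated design whose relative efficiency is at least $1-o(1)$ under all Kiefer $\Phi_k$-criteria simultaneously, uniformly in the parameters. The model may also contain $o(\nu)$ arbitrary further regression functions. For the Poisson model without intercept on $\{0,1\}^\nu$ with nonpositive effects we also treat unbounded predictors. If the effects tend to zero uniformly, the $\Phi_k$-efficiency of the best saturated design tends to one for each fixed $k\in[0,\infty]$. This fails for every fixed common effect in $(-\log 2,0)$. The results are existence statements and give no rate of convergence.

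## 1. Introduction

In a generalized linear model (GLM; Nelder and Wedderburn, 1972) the information carried by an observation depends on the unknown parameters through an intensity function. Designs are therefore commonly optimized at a given parameter point (Chernoff, 1953). A design is saturated if its number of support points equals the number $p$ of parameters, the least number that permits estimation. A basic question is how much is lost by using only saturated designs.

With one factor, often nothing is lost. This is the phenomenon of de la Garza (1954), established for many nonlinear models by Yang and Stufken (2009), Yang (2010) and Hu et al. (2015). Dette et al. (2022) study it for several factors. For multi-factor GLMs, saturated designs have been shown to be optimal under special conditions:

- Russell et al. (2009) and Graßhoff et al. (2018) obtain D-optimal saturated designs for count data with strong effects.
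- Yang and Mandal (2015) characterize the D-optimality of a given saturated design.
- Idais (2019) treats a general intensity. He gives necessary and sufficient conditions for designs on the origin and the unit vectors to be D- or A-optimal. Without intercept, he does the same for designs on the coordinate axes under every $\Phi_k$-criterion.

Kahle et al. (2016) ask whether the design on the origin and the unit vectors is the only saturated design that can be D-optimal in the Poisson model with negative effects.

Away from these conditions one has the bounds valid for arbitrary regression functions. With $p$ points they guarantee D-efficiency $1/e$ and A-efficiency $1/p$, and the latter is sharp for exact designs with $p$ runs (see Nikolov et al., 2018). Efficiency $1-\varepsilon$ under all criteria is guaranteed with $O(p/\varepsilon^2)$ points (Batson et al., 2012). For constant intensity, optimal saturated designs come from Hadamard matrices and the related block designs (see Jacroux and Notz, 1983). Approximate Hadamard matrices of every order were constructed by Dong and Rudelson (2024) and, with condition number tending to one, by Alexeev et al. (2025).

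We work in the general setup of Idais (2019) and prove an asymptotic de la Garza phenomenon for many factors. Suppose the linear predictor stays in a fixed compact interval on which the intensity is positive and continuous. Then exactly $p$ points suffice to match any nonsingular design up to a factor $1-o(1)$, under all $\Phi_k$-criteria at once. No other condition is placed on the link, on the signs or relative sizes of the effects, or on the design to be matched.

Section 2 fixes the notation. Section 3 constructs the binary matrices that serve as supports. Section 4 proves the main result, Theorem 4.1. Section 5 treats Poisson models with small effects and unbounded predictor, and shows that some restriction on the effects is necessary.

## 2. Preliminary

### 2.1. Model specification

The experimental region is $\mathcal X=\mathcal W\times\{0,1\}^\nu$ or $\mathcal X=\mathcal W\times[0,1]^\nu$, where $\mathcal W$ is any nonempty set. For an arbitrary function $f_0:\mathcal W\to\mathbb R^d$ put
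$$
f(w,x)=\begin{pmatrix}f_0(w)\\ x\end{pmatrix},\qquad \eta(w,x)=f_0(w)^{\mathsf T}\beta_0+\sum_{j=1}^\nu\beta_jx_j,\qquad p=d+\nu. \tag{2.1}
$$
The first order model with intercept has $f_0=1$, and the model without intercept has $d=0$. In general $f_0$ may contain, for example, interactions or polynomial terms in further factors $w$.

The intensity is $u=\psi(\eta)>0$, where $\psi$ is determined by the response distribution and the link. For instance, $\psi(\eta)=e^\eta$ for the Poisson model, $e^\eta/(1+e^\eta)^2$ for the logistic model and $\eta^{-2}$ for the gamma model. We write $q=1/u$.

### 2.2. Optimal designs

A design $\xi$ is a probability measure with finite support on $\mathcal X$. Its information matrix is $M(\xi)=\int uff^{\mathsf T}d\xi$. The criteria of Kiefer (1975) are
$$
\Phi_k(M)=\bigl(p^{-1}\operatorname{tr}M^{-k}\bigr)^{1/k}\quad(0<k<\infty),\qquad \Phi_0(M)=(\det M)^{-1/p},\qquad \Phi_\infty(M)=1/\lambda_{\min}(M).
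$$
The values $k=0,1,\infty$ give the D-, A- and E-criteria. Each $\Phi_k$ is convex, orthogonally invariant, homogeneous of degree $-1$ and decreasing in the Loewner order, which we denote by $\le$ (Pukelsheim, 1993). We write $\Phi_k(\xi)=\Phi_k(M(\xi))$. The efficiency of the class of saturated designs is
$$
\operatorname{eff}_k=\inf_\xi\Phi_k(\xi)\Big/\inf_{\xi\text{ saturated}}\Phi_k(\xi).
$$

It is convenient to absorb the intensity into the weights. For a measure $\mu$ with finite support put
$$
N(\mu)=\int ff^{\mathsf T}d\mu,\qquad \operatorname{cost}(\mu)=\int q\,d\mu .
$$
A design $\xi$ gives the measure $\mu=u\xi$, with cost $1$ and $N(\mu)=M(\xi)$. Conversely, $\mu$ gives the design $q\mu/\operatorname{cost}(\mu)$, which has the same support and information matrix $N(\mu)/\operatorname{cost}(\mu)$.

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $P_V$ is the orthogonal projection onto $V$. A partial isometry is a matrix whose nonzero singular values all equal one.

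## 3. Determination of nearly orthogonal supports

We use three published results.

**(R1)** (Batson et al., 2012, Theorem 3.1.) Let $A=\sum_iy_iy_i^{\mathsf T}$ with $y_i\in\mathbb R^D$, and let $0<\tau<1$. There are $s_i\ge0$, at most $\lceil D/\tau^2\rceil$ of them nonzero, such that $\bigl(\frac{1-\tau}{1+\tau}\bigr)^2A\le\sum_is_iy_iy_i^{\mathsf T}\le A$.

**(R2)** (Pippenger and Spencer, 1989.) For $s\ge2$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. If an $s$-uniform hypergraph is regular of degree $\Delta\ge1$ and any two vertices lie in at most $\gamma\Delta$ common edges, then some family of disjoint edges covers all but a fraction $\varepsilon$ of the vertices.

**(R3)** (Latała, 2005.) There is an absolute constant $C$ such that every matrix $(\zeta_{ij})$ with independent centred entries satisfies
$$
\mathrm E\|(\zeta_{ij})\|\le C\Bigl(\max_i\bigl(\textstyle\sum_j\mathrm E\zeta_{ij}^2\bigr)^{1/2}+\max_j\bigl(\sum_i\mathrm E\zeta_{ij}^2\bigr)^{1/2}+\bigl(\sum_{i,j}\mathrm E\zeta_{ij}^4\bigr)^{1/4}\Bigr).
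$$

The first lemma is (R1) with rounded weights. Points may be repeated.

**Lemma 3.1.** *Let $\pi$ be a probability measure with finite support. Let $y$ and $q$ map its support into $\mathbb R^D$, $D\ge1$, and into $[0,q_{\max}]$, and put $A=\int yy^{\mathsf T}d\pi$.*

*(i) For $\varepsilon>0$ and $P\ge C(\varepsilon)D$ there are $P$ support points over which the average of $yy^{\mathsf T}$ is at least $(1-\varepsilon)A$ and the average of $q$ is at most $\int q\,d\pi+\varepsilon q_{\max}$.*

*(ii) For every $P$ there are $P$ support points over which the sum of $yy^{\mathsf T}$ is at most $9(P+4D+8)A$.*

*Proof.* Apply (R1) to the second moment matrix of $(y,1,\sqrt q)$, and put $\gamma=\bigl(\frac{1-\tau}{1+\tau}\bigr)^2$. We obtain weights $s_i$ on at most $n=\lceil(D+2)/\tau^2\rceil$ points with
$$
\gamma A\le\sum s_iy_iy_i^{\mathsf T}\le A,\qquad \gamma\le\sum s_i\le1,\qquad \sum s_iq_i\le\int q\,d\pi .
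$$

Ad (i). Choose $\tau$ and $C(\varepsilon)$ so that $\gamma(1-n/P)\ge1-\varepsilon$. Take point $i$ exactly $\lceil(P-n)s_i\rceil$ times and fill up to $P$ points arbitrarily. The multiplicities are at least $(P-n)s_i$, and their total excess over these numbers is at most $\varepsilon P$. Both claims follow.

Ad (ii). Let $\tau=1/2$ and take point $i$ exactly $\lfloor9(P+n)s_i\rfloor$ times. This gives at least $P$ points, of which we keep $P$. ∎

**Lemma 3.2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $V\subset\mathbb R^n$ and $V'\subset\mathbb R^{n'}$ be subspaces of the same dimension $D\ge\max(n,n')/4$. Then some partial isometry with range $V$ and kernel $V'^\perp$ is within $\varepsilon$, in operator norm, of a matrix whose entries are at most $C_\varepsilon/\sqrt D$ in modulus.*

*Proof.* Let $\Gamma$ be an $n\times n'$ matrix of independent standard normal entries. Its compression to a map $V'\to V$ is a $D\times D$ Gaussian matrix. In its polar decomposition $US$ the factors are independent, and $\mathrm ES$ is a scalar matrix. Extend $U$ by zero on $V'^\perp$. The rest of $\Gamma$ is centred and independent of $U$. Hence $\mathrm E(\Gamma\mid U)=cU$, where $c=\mathrm Es$ and $s$ is a randomly chosen eigenvalue of $S$. Since $\mathrm Es^2=D$ and $\mathrm Es^4=D(2D+1)$, Hölder's inequality gives $c\ge\sqrt{D/3}$.

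Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ retains the entries of modulus at most $T$. By (R3), $\mathrm E\|\Gamma''\|\le\varepsilon\sqrt{D/3}$ for a suitable $T=T(\varepsilon)$. So for some value of $U$ we have $\|U-c^{-1}\mathrm E(\Gamma'\mid U)\|\le\varepsilon$. The entries of $c^{-1}\mathrm E(\Gamma'\mid U)$ are at most $T\sqrt{3/D}$ in modulus. ∎

Let $G=\mathbb F_2^m$. A *pattern* is a subset $\Lambda$, with $|\Lambda|\ge2$, of a finite $\mathbb F_2$-space $E$ such that some linear map $E\to G$ has no zero on $\Lambda$. A *copy* of $\Lambda$ in a space $\Omega$ is its image under an injective linear map $E\to\Omega$.

**Lemma 3.3.** *Fix patterns $\Lambda_1,\dots,\Lambda_L$, a number $\delta>0$ and a power of two $\alpha\le2^{-m}$. Let $\Omega$ be an $\mathbb F_2$-space with $Q$ elements and $\Omega_0$ a subspace with $\alpha Q$ elements. If $Q$ is large and $\sum_lk_l|\Lambda_l|\le(1-\alpha-\delta)Q$, then $\Omega\setminus\Omega_0$ contains $k_l$ copies of $\Lambda_l$ for every $l$, all pairwise disjoint.*

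*Proof.* First consider one fixed pattern $\Lambda$. The codimension of $\Omega_0$ is at least $m$, so for large $Q$ some copy of $\Lambda$ avoids $\Omega_0$. Take as edges its images under the linear automorphisms of $\Omega$ that preserve $\Omega_0$. This group is transitive on $\Omega\setminus\Omega_0$, so the hypergraph is regular, of degree $\Delta$ say.

Let $\lambda\ne\lambda'$ be vertices. The orbit of $\lambda'$ under the stabilizer of $\lambda$ contains $(\lambda'+\Omega_0)\setminus\{\lambda\}$. Therefore $\lambda$ and $\lambda'$ lie in at most $\Delta|\Lambda|/(\alpha Q-1)$ common edges. By (R2), disjoint copies of $\Lambda$ cover $(1-\alpha-o(1))Q$ points.

Now fix $T\ge2\delta^{-1}\sum_l|\Lambda_l|$. Let $\Lambda$ be the union, over $l$, of $\lceil Tk_l/Q\rceil$ copies of $\Lambda_l$, each in its own summand of a direct sum. This is one of finitely many patterns, and $|\Lambda|\le T(1-\alpha-\delta/2)$. For large $Q$ the first part gives at least $Q/T$ disjoint copies of $\Lambda$. They contain the required copies of the $\Lambda_l$. ∎

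From now on in this section, $p$ tends to infinity along some sequence. Call an integer $n=n(p)$ *round* if, for every fixed integer $D$, it is eventually divisible by $D\,2^{\lfloor(\log_2p)/2\rfloor}$. Any sequence can be made round by decreasing it by $o(p)$.

Fix $m\ge2$ and finitely many row types $c$ and column types $l$. Fix positive numbers $r_c$, $r_l'$ and $a_{cl}$ with $\sum r_c=\sum r'_l=1$, and densities $\rho_{cl}\in(0,1)$ that are odd multiples of $2^{-m}$. Assume that
$$
\sum_cr_c\,a_{cl}^2\rho_{cl}(1-\rho_{cl})=1\ \text{ for all }l,\qquad \sum_lr'_l\,a_{cl}^2\rho_{cl}(1-\rho_{cl})=1\ \text{ for all }c. \tag{3.1}
$$
Consider $n\times n'$ matrices $X$ with $n_c=r_cp+o(p)$ rows of type $c$ and $n'_l=r'_lp+o(p)$ columns of type $l$, where all $n_c$ and $n'_l$ are round. For a row $i$ of type $c$ and a column $j$ of type $l$ put
$$
Y(X)_{ij}=a_{cl}(X_{ij}-\rho_{cl})/\sqrt p .
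$$

**Theorem 3.1.** *In this setting, for every $\varepsilon>0$ there is an integer $R$ with the following property. Partition the rows of each type and the columns of each type into cells of size $R$. Let $V\subset\mathbb R^n$ and $V'\subset\mathbb R^{n'}$ be subspaces of dimension $o(p)$ whose vectors are constant on cells, with $n-\dim V=n'-\dim V'$. Then for large $p$ there are a matrix $X$ with entries in $\{0,1\}$ and a partial isometry $U$ with range $V^\perp$ and kernel $V'$ such that $\|Y(X)-U\|\le\varepsilon$.*

The proof expands a two-valued function in characters and gives each character its own set of frequencies, of size proportional to its squared coefficient. This is in the spirit of the constructions of flat polynomials (Kahane, 1980; OpenAI, 2026). The last step, random rounding of a nearly two-valued orthogonal matrix, follows Alexeev et al. (2025).

*Proof.* We may assume $\varepsilon\le1$, and it suffices to obtain the bound $2\varepsilon$. Let $\alpha\le2^{-m}$ be a small power of two, to be fixed in Step 5. Put $\delta=\alpha/22$ and $R=2/\alpha$.

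*Step 1: constants.* Choose $S_{cl}\subset G$ with $2^m\rho_{cl}$ elements. With $\chi_t(z)=(-1)^{t\cdot z}$, write
$$
g_{cl}=a_{cl}(1_{S_{cl}}-\rho_{cl})=\sum_{t\in G\setminus\{0\}}\hat g_{cl}(t)\chi_t .
$$
No coefficient vanishes, because $|S_{cl}|$ is odd. By Parseval's identity, $\sum_t\hat g_{cl}(t)^2=a_{cl}^2\rho_{cl}(1-\rho_{cl})$.

Hadamard matrices exist for all orders $2^i12^j$, and the ratio of consecutive such orders tends to one. Fix a large $\kappa_0\ge2$. Let $Q$ be the power of two for which
$$
\kappa=\frac{p}{(1-\alpha-2\delta)Q^2}\in[\kappa_0,4\kappa_0).
$$
Choose Hadamard matrices $H_{clt}$ of orders $K_{clt}$ with
$$
\kappa\le K_{clt}\,\hat g_{cl}(t)^2\le(1+\delta)\kappa. \tag{3.2}
$$
These orders are bounded as $p\to\infty$. Since $Q\le\sqrt p$, the numbers $n_c/Q$ and $n'_l/Q$ are eventually divisible by any fixed integer.

Split the rows and the columns of each type into *blocks* of size $Q$, and identify each block with $\Omega=\mathbb F_2^{\log_2Q}$. For a block $A$ and a frequency $\lambda\in\Omega$, let $e_{A,\lambda}$ be the vector equal to $Q^{-1/2}(-1)^{\lambda\cdot\omega}$ at position $\omega$ of $A$ and zero outside $A$. These vectors form orthonormal bases of $\mathbb R^n$ and $\mathbb R^{n'}$.

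Fix subspaces $\Omega_1\subset\Omega_0\subset\Omega$ with $\alpha Q/2$ and $\alpha Q$ elements. We arrange the blocks so that the cells are the cosets of $\Omega_1^\perp$. A vector is then constant on cells exactly when all its frequencies lie in $\Omega_1$.

*Step 2: a two-valued matrix of almost full rank.* Fix $(c,l)$ and omit these indices for the moment. Arrange the row blocks of type $c$, and likewise the column blocks of type $l$, into *grids* $\prod_{t\ne0}\{1,\dots,K_t\}$. A block $B$ then has coordinates $B_t$. A *$t$-line* is a set of $K_t$ blocks of one grid that differ only in coordinate $t$.

For a block $B$ of one grid define a linear map
$$
\lambda(B,\cdot):G\to G\oplus\bigoplus_{s\ne0}\bigoplus_{i=1}^{K_s}G/\{0,s\}
$$
as follows. The first component of $\lambda(B,t)$ is $t$. For each $s$, its component $(s,B_s)$ is the class of $t$. All other components are zero. For nonzero $t,t'$ this gives
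$$
\lambda(B,t)=\lambda(B',t')\iff t=t'\text{ and }B,B'\text{ lie on one }t\text{-line}. \tag{3.3}
$$
The values $\lambda(B,t)$ with $t\ne0$ form a pattern. It has $\sum_t1/K_t$ elements per block of the grid.

Now fix only $c$, and take one copy of the relevant pattern for each grid of column blocks, of every type $l$. Their total size is $\sum_l(n'_l/Q)\sum_t1/K_{clt}$. By (3.1) and (3.2), for large $p$ this lies between $(1-\alpha-4\delta)Q$ and $(1-\alpha-\delta)Q$. Lemma 3.3 places these copies disjointly in $\Omega\setminus\Omega_0$.

We thus obtain a linear map $\lambda_c(B,\cdot):G\to\Omega$ for every column block $B$. These maps satisfy (3.3), their values at $t\ne0$ avoid $\Omega_0$, and they leave at most $4\delta Q$ frequencies outside $\Omega_0$ unused. Interchanging rows and columns gives maps $\lambda'_l(A,\cdot)$ with the same properties, for every column type $l$ and row block $A$.

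For a row block $A$ of type $c$ and a column block $B$ of type $l$ define $h(A,B)\in G$ by
$$
h(A,B)=\sum_{s:\ H_{cls}(A_s,B_s)=-1}s^*,
$$
where $s^*\in G$ is a fixed vector with $s\cdot s^*=1$. For positions $\omega\in A$ and $\omega'\in B$, let $z\in G$ be the unique vector with
$$
t\cdot z=\lambda_c(B,t)\cdot\omega+\lambda'_l(A,t)\cdot\omega'+t\cdot h(A,B)\qquad\text{for all }t\in G .
$$
It exists because the right side is linear in $t$. Let $X_0$ have entry $1_{S_{cl}}(z)$ at this position. Then
$$
Y_0:=Y(X_0)=\frac Q{\sqrt p}\sum_{A,B}\sum_{t\ne0}\hat g_{cl}(t)\,\chi_t(h(A,B))\;e_{A,\lambda_c(B,t)}\,e_{B,\lambda'_l(A,t)}^{\mathsf T}.
$$

Group the terms according to $t$ and the $t$-lines of $A$ and $B$. Within a group both frequencies are constant, and $\chi_t(h(A,B))=\pm H_{clt}(A_t,B_t)$ with a constant sign. By (3.3), different groups use disjoint sets of basis vectors on each side. So in these bases $Y_0$ is a direct sum of the matrices $\pm Qp^{-1/2}\hat g_{cl}(t)H_{clt}$ and a zero matrix.

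By (3.2), its nonzero singular values lie in $[1,1+2\alpha]$. Hence $\|Y_0-U_0\|\le2\alpha$, where $U_0$ is a partial isometry between the spans of the basis vectors used.

*Step 3: the remaining frequencies outside $\Omega_0$.* Let $K$ be the power of two with $5\delta Q\le p/(QK)<10\delta Q$. It is a bounded positive integer. Split all row blocks, and all column blocks, into *batches* of $K$ blocks. On each side the number of batches lies between $4\delta Q$ and $11\delta Q=|\Omega_0\setminus\Omega_1|$.

For each row block we can therefore assign distinct unused frequencies outside $\Omega_1$ to the column batches, so that every unused frequency outside $\Omega_0$ is assigned. Do the same for each column block. A row batch and a column batch now determine $K$ basis vectors on each side. Join them by $K^{-1/2}$ times a Hadamard matrix, and let $Y_1$ be the sum over all pairs of batches.

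Then $U_0+Y_1$ is a partial isometry. Each pair of blocks receives exactly one term, so every entry of $Y_1$ has modulus $1/(Q\sqrt K)\le\sqrt{10\delta/p}$.

*Step 4: the prescribed range and kernel.* Let $V_1$ be the orthogonal complement of the range of $U_0+Y_1$, and let $V'_1$ be its kernel. These spaces contain all vectors constant on cells, so $V\subset V_1$ and $V'\subset V'_1$. The spaces $V_1\cap V^\perp$ and $V'_1\cap V'^\perp$ have the same dimension, which is at least $\alpha n/2-o(p)$.

Their vectors have frequencies only in $\Omega_0$. They are therefore constant on the cosets of $\Omega_0^\perp$, which have size $1/\alpha$. Identify such vectors isometrically with $\mathbb R^{\alpha n}$ and $\mathbb R^{\alpha n'}$, and apply Lemma 3.2 there. On returning to the original coordinates, matrix entries are multiplied by $\alpha$.

We obtain a partial isometry $U_2$ from $V'_1\cap V'^\perp$ onto $V_1\cap V^\perp$, and a matrix $Y_2$ with $\|Y_2-U_2\|\le\varepsilon$ whose entries are at most $2C_\varepsilon\sqrt{\alpha/p}$ in modulus. The partial isometry $U=U_0+Y_1+U_2$ has range $V^\perp$ and kernel $V'$. The matrix $Y_*=Y_0+Y_1+Y_2$ satisfies $\|Y_*-U\|\le\varepsilon+2\alpha$.

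*Step 5: rounding.* By Steps 3 and 4, $Y_*=Y(X_0+E)$ with $|E_{ij}|\le\gamma\min(\rho_{cl},1-\rho_{cl})$. Here $\gamma=C\sqrt\alpha$, and $C$ does not depend on $\alpha$ or $p$. Take $\alpha$ so small that $\gamma\le1$, and define $\Pi$ by $Y(\Pi)=Y_*/(1+\gamma)$. Then $\Pi_{ij}\in[0,1]$ and $|\Pi_{ij}-(X_0)_{ij}|\le2\gamma$.

Let the $X_{ij}$ be independent Bernoulli variables with means $\Pi_{ij}$. Their second and fourth central moments are at most $2\gamma$. By (R3), some outcome satisfies $\|Y(X)-Y(\Pi)\|\le C'\gamma^{1/4}$, where $C'$ depends only on the $a_{cl}$. Therefore
$$
\|Y(X)-U\|\le\varepsilon+2\alpha+3\gamma+C'\gamma^{1/4},
$$
which is at most $2\varepsilon$ for small $\alpha$. ∎

## 4. Multiple regression models

We now prove the main result.

**Theorem 4.1.** *Let $\psi$ be positive and continuous on a compact interval $I$, and let $0<\varepsilon<1$. There is $\nu_0=\nu_0(\psi,I,\varepsilon)$ with the following property. Consider any model (2.1) with $\nu\ge\nu_0(d+1)$ and any parameter point with $\eta(\mathcal X)\subset I$. For every design $\xi$ with nonsingular information matrix there is a saturated design $\xi'$ on $\mathcal X$ such that*
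$$
M(\xi')\ge(1-\varepsilon)\bar M, \tag{4.1}
$$
*where $\bar M$ is the average of $M(\xi)$ over a group of permutations of the coordinates $x_1,\dots,x_\nu$. In particular,*
$$
\Phi_k(\xi')\le(1-\varepsilon)^{-1}\Phi_k(\xi)\qquad\text{for all }k\in[0,\infty]. \tag{4.2}
$$

*Proof.* Inequality (4.2) follows from (4.1) and the properties of $\Phi_k$ listed in Section 2.2.

Suppose (4.1) fails for some value $\varepsilon_0$. Then there is a sequence of counterexamples with $\nu\to\infty$ and $d=o(\nu)$. Let $\varepsilon>0$ be small. Along a subsequence we shall construct saturated designs with $M(\xi')\ge(1-O(\varepsilon))\bar M$, where the constants in $O(\varepsilon)$ depend only on $\psi$ and $I$. For small enough $\varepsilon$ this is a contradiction.

Let $B$ be the length of $I$, so that $\sum_{j\ge1}|\beta_j|\le B$. By convexity $\eta\in I$ on all of $\mathcal W\times[0,1]^\nu$, so $q$ is defined there. Choose $\delta>0$ such that $q$ changes by at most $\varepsilon$ when $\eta$ changes by at most $2\delta$.

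*Step 1: classes of nearly equal effects.* Order the factors so that $\beta_1\le\dots\le\beta_\nu$. The functions $\varphi_\nu(t)=\nu\beta_{\lceil\nu t\rceil}$ on $(0,1)$ are monotone and satisfy $\int|\varphi_\nu|\le B$. Hence $|\varphi_\nu(t)|\le B/\min(t,1-t)$.

By Helly's theorem and Fatou's lemma, a subsequence converges to an integrable function $\varphi$, in $L^1$ on every compact subinterval. So $\int_{t_\nu}^{1-t_\nu}|\varphi_\nu-\varphi|\to0$ for some $t_\nu\to0$. Approximate $\varphi$ within $\delta/2$ in $L^1(0,1)$ by a step function on $L$ equal intervals.

With $L$ fixed, this yields disjoint sets $J_1,\dots,J_L$ of factors, of a common round size $n_*=p/L+o(p)$, and numbers $\bar\beta_l$ such that
$$
\sum_l\sum_{j\in J_l}|\beta_j-\bar\beta_l|\le\delta .
$$
Move the other $o(p)$ factors into $w$ and $f_0$. Thus from now on $p=d+Ln_*$ and $d=o(p)$.

Let $\rho=(\rho_1,\dots,\rho_L)$ be the vector of means of $x$ on the classes. We identify $\rho$ with the point whose coordinates equal $\rho_l$ on $J_l$. Then
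$$
|\eta(w,x)-\eta(w,\rho)|=\Bigl|\sum_l\sum_{j\in J_l}(\beta_j-\bar\beta_l)(x_j-\rho_l)\Bigr|\le\delta. \tag{4.3}
$$

*Step 2: averaging.* Let $\bar M$ be the average of $M(\xi)$ over the permutations within classes. Let $\sigma$ be the image of $\mu=u\xi$ under $(w,x)\mapsto(w,\rho)$. Its total mass lies between $\min\psi$ and $\max\psi$, and $\int q\,d\sigma\le1+\varepsilon$ by (4.3).

Write $\theta\in\mathbb R^p$ as $(\theta_0,\theta_1)$, with $\theta_0\in\mathbb R^d$ and
$$
\theta_1=v+\sum_l(\tau_l/n_*)1_{J_l},
$$
where the restriction $v_l$ of $v$ to each class has sum zero. Put $\vartheta=(\theta_0,\tau)$ and $z(w,\rho)=(f_0(w),\rho)$. Then $f^{\mathsf T}\theta=z^{\mathsf T}\vartheta+x^{\mathsf T}v$.

Under a random permutation of $J_l$, the contribution of this class to $x^{\mathsf T}v$ has mean zero and variance $|v_l|^2\sum_{j\in J_l}(x_j-\rho_l)^2/(n_*-1)$. Since $x_j^2\le x_j$,
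$$
\theta^{\mathsf T}\bar M\theta\le\int(z^{\mathsf T}\vartheta)^2d\sigma+\frac{n_*}{n_*-1}\sum_l|v_l|^2\int\rho_l(1-\rho_l)\,d\sigma. \tag{4.4}
$$

*Step 3: finitely many densities.* Add to $\sigma$ the product of its $w$-marginal with $\varepsilon$ times Lebesgue measure on $[0,1]^L$. For the new measure, the integral of $(z^{\mathsf T}\vartheta)^2$ is at least $\gamma|\tau|^2$ and that of $\rho_l(1-\rho_l)$ is at least $\gamma$, where $\gamma=\varepsilon\min\psi/12$.

Now move each $\rho_l$ to the nearest odd multiple of $2^{-m}$ in $(0,1)$. This changes $z^{\mathsf T}\vartheta$ by at most $2^{-m}\sqrt L\,|\tau|$, changes $\rho_l(1-\rho_l)$ by at most $2^{-m}$, and changes $\eta$ by at most $2^{-m}B$. For a large fixed $m$, the integrals just mentioned therefore lose at most a fraction $\varepsilon$, and $q$ changes by at most $\varepsilon$.

The finitely many possible values $c=(c_1,\dots,c_L)$ of $\rho$ will be the row types. Their masses are bounded away from zero and infinity, so along a subsequence they converge to limits $m_c>0$. Rescale each type by a factor $1+o(1)$ to have mass exactly $m_c$, and call the resulting finitely supported measure $\sigma_1$. Put
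$$
S=\int(z^{\mathsf T}\vartheta)^2d\sigma_1,\qquad\kappa_l=\sum_cm_c\,c_l(1-c_l),
$$
and let $D$ be the diagonal matrix with entries $\sqrt{\kappa_l}$ on $J_l$. By (4.4), for large $p$ and all $\theta$,
$$
\theta^{\mathsf T}\bar M\theta\le(1+O(\varepsilon))\bigl(S+|Dv|^2\bigr),\qquad S\ge\tfrac\gamma2|\tau|^2,\qquad\int q\,d\sigma_1\le1+O(\varepsilon). \tag{4.5}
$$

*Step 4: all but $o(p)$ of the support points.* Define
$$
\rho_{cl}=c_l,\qquad r'_l=\frac1L,\qquad r_c=\frac{m_c}L\sum_l\frac{c_l(1-c_l)}{\kappa_l},\qquad a_{cl}^2=\frac{m_c}{r_c\kappa_l}.
$$
Then $\sum_cr_c=1$ and (3.1) holds. Take $n'_l=n_*$ and round numbers $n_c\le r_cp$ with $n_c=r_cp-o(p)$. Put $n=\sum n_c$ and $n_+=p-n=o(p)$. Fix $0<\varepsilon_1\le\varepsilon$ with $2B\sqrt L\,\varepsilon_1\le\delta\min a_{cl}$, and let $R$ be given by Theorem 3.1 for $\varepsilon_1$.

Apply Lemma 3.1(i), with $y=z$, to the normalized restriction of $\sigma_1$ to type $c$. Since $d+L=o(n_c/R)$, its error can be taken to be $o(1)$. This assigns a value of $w$ to each of the $n_c/R$ cells of that type. Write $w_i$ for the value in row $i$, and give each row of type $c$ the mass $\mu_i=m_c/(r_cp)$. Let $Z$ be the matrix with rows $\sqrt{\mu_i}\,z(w_i,c)^{\mathsf T}$. Then
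$$
|Z\vartheta|^2\ge(1-o(1))S,\qquad\sum_i\mu_i\,q(w_i,c)\le1+O(\varepsilon). \tag{4.6}
$$
Here and below, error terms are uniform in $\theta$. Since $\bar M$ is nonsingular, (4.5) and (4.6) show that $Z$ is injective. Its range $V$ has dimension $d+L$ and consists of vectors constant on cells.

*Step 5: the remaining $n_+$ points.* Choose a union $F$ of cells in $J_1$ such that $|F|\ge n_*/2$ and the number of these cells is a power of two. Let $\chi_1,\dots,\chi_{n_+}$ be distinct nonconstant Walsh functions on this set of cells, extended by zero. Put $x^{(i)}=(1_F+\chi_i)/2$. These vectors are binary.

Their projections orthogonal to the class indicators have Gram matrix at least $|F|/4$ times the identity. So the span $V'$ of the class indicators and the $x^{(i)}$ has dimension $L+n_+$, and
$$
\sum_i(v^{\mathsf T}x^{(i)})^2\ge\frac{n_*}8|P_{V'}v|^2 .
$$

Apply Lemma 3.1(ii) to the normalized $\sigma_1$ to choose $n_+$ points, and let $w^{(i)}$ be their $w$-components. Replacing their $\rho$-components by the class means $\rho^{(i)}$ of $x^{(i)}$ changes $z^{\mathsf T}\vartheta$ by at most $\sqrt L\,|\tau|$. By (4.5),
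$$
\sum_i\bigl(z(w^{(i)},\rho^{(i)})^{\mathsf T}\vartheta\bigr)^2\le o(p)\,S .
$$
Give each point $(w^{(i)},x^{(i)})$ the mass $16\kappa_1/n_*$. Their total mass is $o(1)$. Using $(a+b)^2\ge a^2/2-b^2$, their contribution to the quadratic form in $\theta$ is at least
$$
\kappa_1|P_{V'}v|^2-o(1)S=|P_{V'}Dv|^2-o(1)S. \tag{4.7}
$$

*Step 6: information and cost.* We have $n-\dim V=Ln_*-\dim V'$. Theorem 3.1 therefore gives a binary matrix $X$ and a partial isometry $U$, with range $V^\perp$ and kernel $V'$, such that $\|Y(X)-U\|\le\varepsilon_1$. Let $X_i$ be row $i$ of $X$. Let $\mu'$ consist of the points $(w_i,X_i)$ with masses $\mu_i$ together with the points of Step 5. It has at most $p$ support points.

The vector with entries $\sqrt{\mu_i}\,f(w_i,X_i)^{\mathsf T}\theta$ equals $Z\vartheta+Y(X)D\theta_1$. Since $D(\theta_1-v)\in V'$, we have $UD\theta_1=UDv$. This vector is orthogonal to $Z\vartheta$, so
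$$
|Z\vartheta+UD\theta_1|^2+|P_{V'}Dv|^2=|Z\vartheta|^2+|Dv|^2 .
$$
Also $|D\theta_1|^2\le|Dv|^2+o(1)S$ by (4.5). Replacing $U$ by $Y(X)$, and using the triangle inequality with (4.6) and (4.7), we get
$$
\theta^{\mathsf T}N(\mu')\theta\ge(1-2\varepsilon_1-o(1))\bigl(S+|Dv|^2\bigr)\ge(1-O(\varepsilon))\,\theta^{\mathsf T}\bar M\theta .
$$
In particular $N(\mu')$ is nonsingular, so $\mu'$ has exactly $p$ support points.

Finally, $U1_{J_l}=0$ gives $|Y(X)1_{J_l}|\le\varepsilon_1\sqrt{n_*}$. So in every row of type $c$, the mean of $X_i$ on $J_l$ differs from $c_l$ by at most $\varepsilon_1\sqrt{p/n_*}/a_{cl}$. By (4.3) and the choice of $\varepsilon_1$, it follows that $|\eta(w_i,X_i)-\eta(w_i,c)|\le2\delta$. With (4.6) this gives $\operatorname{cost}(\mu')\le1+O(\varepsilon)$. The design associated with $\mu'$ is the required $\xi'$. ∎

**Corollary 4.1.** *Let $\psi$ be positive and continuous on a compact interval $I$. In the first order model on $\{0,1\}^\nu$ or $[0,1]^\nu$, with or without intercept, $\operatorname{eff}_k\to1$ as $\nu\to\infty$. The convergence is uniform in $k\in[0,\infty]$ and in all parameter points with $\eta(\mathcal X)\subset I$.*

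*Proof.* Apply Theorem 4.1 to a locally $\Phi_k$-optimal design. ∎

**Remark.** Relation (4.1) is an asymptotic complete class statement in the Kiefer ordering (Pukelsheim, 1993, Chapter 14). It applies to every information function that is invariant under permutations of $x_1,\dots,x_\nu$. For the D-criterion, equal weights are optimal on a saturated support. Thus, under the assumptions of Corollary 4.1, an exact design with only $p$ runs has D-efficiency $1-o(1)$.

## 5. Model without intercept

Consider the Poisson model with $f(x)=x$ on $\{0,1\}^\nu$ and $b_j=-\beta_j\ge0$, so that $q(x)=\exp(b^{\mathsf T}x)$. Idais (2019, Corollary 6.2) shows that the suitably weighted unit vectors are $\Phi_k$-optimal exactly when $e^{-b_i}+e^{-b_j}\le1$ for all $i\ne j$. We treat the opposite case of small effects, with no bound on their sum.

The product of Bernoulli distributions with means $\rho_j$ satisfies
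$$
N\ge\operatorname{diag}\bigl(\rho_j(1-\rho_j)\bigr),\qquad\operatorname{cost}\le\exp\Bigl(e^{\max_j b_j}\sum_j b_j\rho_j\Bigr). \tag{5.1}
$$

**Lemma 5.1.** *For $0<\varepsilon<1$ there are $T$, $n_0$ and $b_0>0$ with the following property. Let $n\ge n_0$, $0<b_1\le\dots\le b_n\le b_0$ and $m_1\ge\dots\ge m_n>0$. Then some measure $\mu$ on $n$ points of $\{0,1\}^n$ satisfies*
$$
N(\mu)\ge\operatorname{diag}(m_j),\qquad\operatorname{cost}(\mu)\le(1+\varepsilon)\,e\,\Bigl(\sum_jb_jm_j+3Tm_1\Bigr).
$$

*Proof.* Take $T$ large and $b_0\le1$. If $\sum b_j<T$, let all factors form one group. Otherwise cut them into consecutive groups whose sums of $b_j$ lie in $[T,3T]$. For a group $g$ put $T_g=\max(T,\sum_{j\in g}b_j)$ and $m_g=\max_{j\in g}m_j$.

Each group has at least $\min(n_0,T/b_0)$ factors, and its predictor lies in $[-3T,0]$. On each group apply Theorem 4.1 to the design given by (5.1) with $\rho_j=1/T_g$. If $T$ is large, and then $b_0$ is small and $n_0$ large, we obtain a saturated measure for the group with $N\ge m_g\mathrm{Id}$ and cost at most $(1+\varepsilon)eT_gm_g$.

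Set the other factors to zero and add these measures. Since the $m_j$ decrease, a telescoping sum gives $\sum_gT_gm_g\le\sum_jb_jm_j+3Tm_1$. ∎

**Theorem 5.1.** *Consider a sequence of first order Poisson models on $\{0,1\}^\nu$ with $\nu\to\infty$ and $\max_{1\le j\le\nu}|\beta_j|\to0$.*

*(i) If there is no intercept and all $\beta_j\le0$, then $\operatorname{eff}_k\to1$ for every fixed $k\in[0,\infty]$.*

*(ii) If there is an intercept, then $\operatorname{eff}_0\to1$, whatever the signs of the effects.*

*Proof.* Ad (i). Adding $\nu^{-2}$ to every $b_j$ changes the intensities by factors in $[e^{-1/\nu},1]$. So assume $0<b_1\le\dots\le b_\nu\le1$. It suffices to treat a subsequence of any given subsequence. Fix $\varepsilon$, and take $T$ and $n_0$ from Lemma 5.1.

First let $k>0$. Put $s=k/(k+1)$, with $s=1$ for $k=\infty$, and
$$
\Psi=\Bigl(\frac1\nu\sum_j(\nu b_j)^s\Bigr)^{1/s}.
$$
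The minimum of $\Phi_k(\operatorname{diag}(m_j))$ subject to $\sum b_jm_j=1$ is $\Psi$. It is attained at $m_j^*\propto b_j^{s-1}$ (compare Idais, 2019, Lemma 3.2). Every design satisfies
$$
\sum_j b_jM_{jj}=\int b^{\mathsf T}x\,e^{-b^{\mathsf T}x}\,d\xi\le1/e .
$$
Replacing $M$ by its diagonal does not increase $\Phi_k$. Hence $\Phi_k(\xi)\ge e\Psi$ for all $\xi$.

*Case 1: $k>0$ and $\Psi\to\infty$.* Apply Lemma 5.1 with $m_j=\min(m_j^*,\Psi^{-1/2})$. The resulting measure has $\Phi_k(N)\le(1+o(1))\Psi$ and cost at most $(1+\varepsilon+o(1))e$. As $\varepsilon$ is arbitrary, the claim follows.

*Case 2: $k>0$ and $\Psi$ is bounded.* For $k=\infty$ we have $\Psi=\sum b_j$, and Corollary 4.1 applies. Let $k<\infty$. Let $\mu^*$ be the measure of cost $1$ belonging to an optimal design, and put $M^*=N(\mu^*)$. The diagonal entries of $M^*$ are at most $1$, so $\operatorname{tr}(M^*)^{-k}\ge\nu$.

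All support points of $\mu^*$ satisfy $b^{\mathsf T}x\le4$. Indeed, replace a unit mass at $x$ by four times the uniform distribution on the binary vectors below $x$. This changes $xx^{\mathsf T}$ into $xx^{\mathsf T}+\operatorname{diag}(x)$. The new cost is at most $4\exp(5b^{\mathsf T}x/8)$, which is less than $\exp(b^{\mathsf T}x)$ if $b^{\mathsf T}x>4$.

Along a subsequence, the bounded quantities $\nu^{-1}\sum_{\nu b_j\le t}(\nu b_j)^s$ converge for every integer $t$. So there are a large fixed $t_*$ and a sequence $t_\nu\to\infty$ such that the set $K=\{j:t_*<\nu b_j\le t_\nu\}$ satisfies
$$
\sum_{j\in K}(\nu b_j)^s\le\varepsilon\nu .
$$
We may also require that $Tt_*^{s-1}\le\varepsilon$, and that at least $\nu/2$ factors have $\nu b_j\le t_*$. The set $J=\{j:\nu b_j>t_\nu\}$ has $o(\nu)$ elements. If $|K|<n_0$, move $K$ into $J$.

On the factors in $K$, if any, use Lemma 5.1 with $m_j=(\nu b_j)^{s-1}$. This gives a saturated measure with cost $O(\varepsilon)$ and $\operatorname{tr}N^{-k}\le\varepsilon\nu$.

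For the other factors, delete the coordinates in $K$ from $\mu^*$. The cost does not increase, and by interlacing neither does $\operatorname{tr}N^{-k}$. The resulting measure belongs to a model (2.1) with
$$
\mathcal W=\Bigl\{w\in\{0,1\}^J:\sum_{j\in J}b_jw_j\le4\Bigr\},\qquad f_0(w)=w,\qquad I=[-4-t_*,0].
$$
Theorem 4.1 replaces it by a saturated measure of cost $1$ with $\operatorname{tr}N^{-k}\le(1+o(1))\operatorname{tr}(M^*)^{-k}$.

Extend the points of both measures by zeros and add the measures. The sum has $\nu$ points, a block diagonal moment matrix, cost $1+O(\varepsilon)$ and $\operatorname{tr}N^{-k}\le(1+\varepsilon+o(1))\operatorname{tr}(M^*)^{-k}$. This settles Case 2.

*Case 3: $k=0$.* Put $F(t)=\max_{0\le\rho\le1}\rho(1-\rho)e^{-t\rho}$. This function decreases, its maximizer satisfies $t\rho\le1$, and
$$
\min(1,1/t)/(4e)\le F(t)\le1/(et). \tag{5.2}
$$

We begin with an upper bound. Represent a nonsingular design by a probability measure $\mu$ with means $\rho_j$. Its cost is at least $\exp(\sum b_j\rho_j)$. Put $\tilde\rho_j=\min(\rho_j,1/2)$ and divide coordinate $j$ by $(\tilde\rho_j(1-\tilde\rho_j))^{1/2}$. Then $N(\mu)$ becomes a covariance matrix of trace at most $\nu$ plus a rank one matrix of trace at most $4\nu$. Its largest eigenvalue is at most $5\nu$, and by interlacing the others have sum at most $\nu$. Consequently
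$$
\det M(\xi)\le5e\nu\prod_jF(\nu b_j). \tag{5.3}
$$

For $n$ factors define
$$
\Delta(b_1,\dots,b_n)=\max_X\frac{(\det X)^2\exp(-\sum_ib^{\mathsf T}X_i)}{\prod_jnF(nb_j)},
$$
where $X$ runs through the binary $n\times n$ matrices and $X_i$ is row $i$. The largest determinant of a saturated design is $\Delta\prod_jF(nb_j)$. By (5.3) it suffices to show that $\Delta(b_1,\dots,b_\nu)\ge e^{-o(\nu)}$.

Put $t_*=3T/\varepsilon$. For large $n$ and small $\max b_j$ we have:

- (a) $\Delta\ge e^{-3n}$ in all cases;
- (b) $\Delta\ge e^{-2\varepsilon n}$ if $nb_j\le t_*$ for all $j$;
- (c) $\Delta\ge e^{-2\varepsilon n}$ if $nb_j>t_*$ for all $j$.

Indeed, (5.1) with the maximizers for $F(nb_j)$ gives a design with $\det M\ge\exp(-n(e^{\max b_j}-1))\prod F(nb_j)$. Draw $n$ points independently from it and weight them equally. The expected determinant is $n!\,n^{-n}\det M$, which gives (a). Theorem 4.1 applied to the same design gives (b). Lemma 5.1 with $m_j=1/(nb_j)$, together with (5.2), gives (c).

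We combine these bounds by means of the parallel classes of an affine plane. Fix a prime $r$ and put $h=\lfloor\nu/r^2\rfloor$, $n=rh$ and $\nu'=rn$. Split the first $\nu'$ factors into $r$ consecutive sets of size $n$, indexed by $l\in\mathbb F_r$. For set $l$, let $X^{(l)}$ attain the value $\Delta_l$ of $\Delta$ at the effects $rb_j$. All sets but at most one fall under (b) or (c). Hence $\prod_l\Delta_l\ge e^{-2\varepsilon\nu-3n}$.

Let $\sigma_j$ be the sum of column $j$ of $X^{(l)}$. Multiply this column by $e^{-rb_j\sigma_j/2}(nF(\nu'b_j))^{-1/2}$. The scaled matrix has squared determinant $\Delta_l$, and by (5.2) its columns have squared length at most $4e$.

Index its rows by $(i,y)\in\{1,\dots,h\}\times\mathbb F_r$. Let $E$ be the space of vectors whose sum over $y$ is zero for each $i$; it has dimension $n-h$. Expand the determinant by Laplace's formula in an orthonormal basis adapted to $E$. This shows that some $n-h$ scaled columns have projections onto $E$ with Gram determinant at least $\Delta_l\binom nh^{-2}(4e)^{-h}$.

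Lift these columns to rows $(i,y_1,y_2)\in\{1,\dots,h\}\times\mathbb F_r^2$ by putting $y=y_1+ly_2$, and divide by $\sqrt r$. Each lifting is an isometry. The images of $E$ for different $l$ are orthogonal to each other and to all vectors that depend only on $i$. So the Gram determinant of the $\nu'-n$ lifted columns is at least the product of the $r$ bounds. By the Cauchy–Binet formula, some square submatrix of order $\nu'-n$ has squared determinant at least $\binom{\nu'}n^{-1}$ times this product.

Undoing the scaling gives a binary matrix $X'$ with column sums at most $r\sigma_j$. It satisfies
$$
(\det X')^2\exp\Bigl(-\sum_ib^{\mathsf T}X'_i\Bigr)\ge\exp\Bigl(-2\varepsilon\nu-O\bigl(\nu\tfrac{\log r}r\bigr)\Bigr)\prod_j\nu'F(\nu'b_j),
$$
where the product runs over the selected factors.

For the remaining $(1+o(1))\nu/r$ factors take a matrix from (a), and form its direct sum with $X'$. Since $F$ decreases and $\nu'/\nu\to1$, we obtain
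$$
\Delta(b_1,\dots,b_\nu)\ge\exp\Bigl(-2\varepsilon\nu-O\bigl(\nu\tfrac{\log r}r\bigr)-o(\nu)\Bigr).
$$
The constant in the $O$-term is absolute, and $\varepsilon$ and $r$ are arbitrary. This proves (i).

Ad (ii). Recoding $x_j$ as $1-x_j$ and changing the intercept do not affect D-efficiencies. So assume $\beta_0=0$ and $\beta_j\le0$. For a probability measure, $\det N$ is now the determinant of its covariance matrix. Hadamard's and Jensen's inequalities give $\det M\le\prod_jF(\nu b_j)$ for every design. Adding the origin to the rows of a matrix attaining $\Delta$ gives a saturated design with determinant $\nu^\nu(\nu+1)^{-\nu-1}\Delta\prod_jF(\nu b_j)$. Case 3 completes the proof. ∎

Effects of intermediate size cause a loss that does not vanish.

**Theorem 5.2.** *In the Poisson model without intercept on $\{0,1\}^\nu$, let $\beta_1=\dots=\beta_\nu=-b$ with $0<b<\log2$ fixed. Then*
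$$
\limsup_{\nu\to\infty}\ \sup_{0\le k\le\infty}\operatorname{eff}_k<1 .
$$

*Proof.* Let $m^*$ be the maximum of $se^{-bs}$ over the positive integers, attained at $s^*$. The uniform design on the points with $s^*$ ones has smallest eigenvalue $(1+o(1))m^*/\nu$. So every optimal $\Phi_k$-value is at most $(1+o(1))\nu/m^*$.

Consider a nonsingular saturated design whose points have $s_1,\dots,s_\nu$ ones. Let $C$ be the Gram matrix of these points after normalization to unit length. Since $\Phi_k\ge\Phi_0$, its $\Phi_k$-efficiency is at most
$$
(1+o(1))\Bigl(\det C\,\prod_i\frac{s_ie^{-bs_i}}{m^*}\Bigr)^{1/\nu}.
$$
Each factor inside the bracket is at most $1$. Because $2e^{-2b}>e^{-b}$, there are $\gamma<1$ and $S\ge2$ such that $se^{-bs}\le\gamma m^*$ for $s=1$ and for $s>S$. If at least $\nu/4$ points have such a value of $s_i$, the efficiency is at most $\gamma^{1/4}+o(1)$.

Otherwise more than $3\nu/4$ points have $2\le s_i\le S$. Among them choose a maximal family of disjoint pairs such that the two points of each pair have a one in a common coordinate. The unpaired points have disjoint sets of ones, so there are at most $\nu/2$ of them. Hence there are at least $\nu/8$ pairs, and Fischer's inequality gives $\det C\le(1-S^{-2})^{\nu/8}$. ∎

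**Remark.** For a common effect $-b$ in the Poisson model without intercept there are thus three regimes. Saturated designs are exactly optimal for $b\ge\log2$, by the result of Idais (2019). They lose a fixed fraction of the information for fixed $b\in(0,\log2)$. They are asymptotically optimal when $b\to0$ at any speed. In particular, the bound on the predictor in Theorem 4.1 cannot simply be omitted.

Hadamard designs do not in general achieve the efficiency of Theorem 4.1. In the Poisson model with intercept $\beta_0=0$ and $\beta_j=-t/\nu$, the optimal value of $(\det M)^{1/p}$ tends to $F(t)$, while that of a Hadamard design tends to $e^{-t/2}/4$. For $t=10$ the limiting D-efficiency is about $5\%$.

The proofs use compactness and give no usable value of $\nu_0$. A rate of convergence remains open, as does the extension of Theorem 5.1(ii) to $k>0$.
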